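# Square Roots and Smoothness in Stablecoin Redemption Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klages-Mundt and Schuldenzucker give two path independent redemption curves for an under-reserved stablecoin. One is discontinuous and needs only arithmetic. The other is continuous, has kinks, and uses at most two square roots. We ask how much smoothness a square root can buy. We consider exact, loop-free programs built from arithmetic, comparisons and square roots, and redemption prices that do not rise during a run. Suppose that, as in both existing designs, the point at which the reserve ratio reaches its floor takes infinitely many values as the initial reserve varies. Then the least number of square roots that permits $k$ times continuously differentiable prices is exactly $\lceil\log_2(k+2)\rceil$. With $s\ge1$ square roots, the best Hölder exponent of the price in the reserve value, at fixed positive redemption levels, is exactly $1-2^{-s}$. In particular, we construct a $C^2$ sigmoidal design with two square roots, and we implement the existing continuous design with one. If the point at which the price leaves the peg must vary, the optimum is $\Theta(\log k)$, whereas sliding a fixed spline along the redemption axis requires at least $(k+1)/2$ square roots for $k\ge1$.

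## 1 Introduction

A stablecoin whose reserve has lost value must decide what to pay holders who redeem. Paying one dollar per coin shifts the whole loss to those who stay, and paying the reserve ratio gives up the peg at once. The primary market automated market maker (P-AMM) of Klages-Mundt and Schuldenzucker [5] lies between these policies. It starts at the peg and lowers its price as redemptions accumulate, so that the reserve ratio stays at or above a floor.

A P-AMM consists of one curve for each initial reserve, called the *anchor point*. The reserve is revalued by an oracle, so the contract must work out from its current state which curve it is on. Doing this exactly makes payouts independent of how an order is split. It also means that a redemption involves solving an equation on-chain.

**Smoothness and cost.** The simplified design in [5] solves linear equations, and its price jumps. The main design solves quadratic equations, and its price is continuous but has kinks. The authors close by suggesting a smoother, sigmoidal curve, which they expect to be difficult to compute on-chain. We ask whether this pattern is forced: over all possible curve shapes, how smooth can a P-AMM be with a given number of square roots?

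**Oracle errors.** The same question governs the response to the oracle. Near the floor, an error of size $\varepsilon$ in the reserve value can move the price by a constant in the simplified design, and by order $\sqrt\varepsilon$ in the main design. We show that these are the first two terms of an optimal sequence $1,\ \varepsilon^{1/2},\ \varepsilon^{3/4},\ \varepsilon^{7/8},\dots$

### 1.1 This Paper

Three points on a curve matter. The price leaves the peg at $x_U$, it becomes constant at $x_L$, and the reserve *lands* on its floor at $\ell$. We call such a point *dynamic* if it takes infinitely many values as the anchor varies. Our results, for the designs and programs defined in Section 3, are as follows.

- With $s$ square roots, a design with a dynamic landing point cannot have $C^{2^s-1}$ prices, or a Hölder exponent above $1-2^{-s}$ in the reserve value (Section 4).
- For every $s\ge1$, one explicit design has $C^{2^s-2}$ prices and attains that exponent. Its steepness is bounded independently of $s$ (Section 5.1).
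- A dynamic $x_U$ or $x_L$ also forces logarithmically many square roots (Section 4). A second design makes all three points dynamic at logarithmic cost (Section 5.2).
- Sliding a fixed spline is exponentially more expensive. For the usual smoothstep polynomials, no number of square roots suffices (Section 5.3).
- The main design of [5] needs exactly one square root (Section 6).

The table collects the bounds on the number of square roots for $C^k$ prices.

| Requirement | Necessary | Sufficient |
|---|---|---|
| dynamic $\ell$ | $\lceil\log_2(k+2)\rceil$ | $\lceil\log_2(k+2)\rceil$ |
| dynamic $x_L$ | $\log_2(k+1)-1$ | $\lceil\log_2(k+2)\rceil$ |
| dynamic $x_U$ | $\log_2(k+1)-1$ | $2\lceil\log_2(k+2)\rceil$ |
| sliding rational ramp, $k\ge1$ | $(k+1)/2$ | not studied |

We work within one block, without fees or minting. As in the implementation theorems of [5], arithmetic is exact and square roots are counted separately. The bounds concern this count. They are not bounds on gas or on approximate evaluation.

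### 1.2 Related Work

The closest work is [5], from which we take the state variables, the anchor point and the desiderata. It gives upper bounds for two designs and no lower bound. Milionis, Moallemi and Roughgarden [6] prove a different complexity trade-off for exchanges, between approximation quality and the number of basis functions. They do not model computation.

The number of root extractions needed for a *given* algebraic function is a classical subject [3, 4, 9], as is the inversion of rational functions by radicals [10]. In our problem the function is free to be chosen, and its algebraic degree must be bounded from smoothness and economic requirements alone. We know of no earlier bound of this kind for market makers.

Our tools are classical. The idea that an algebraic general solution restricts a differential equation goes back at least to Painlevé [8]; see [1] for recent work on algebraic flows. We combine it with a Newton polygon argument. Our first design uses the closed form of Heron's square root iteration, and our second uses an arc of the Fermat curve. The bound for splines rests on Fatou's theorem on parabolic fixed points [7].

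## 2 Redemption Curves: Case Studies

The state consists of the redemption level $x$, the reserve value $b$ and the supply $y$. Redemptions preserve $x+y$, and we normalize $x+y=1$. Other supplies are handled by rescaling, which uses no square roots. Let $\bar\theta\in[0,1)$ be the floor on $b/y$, and put $\theta=1-\bar\theta$. We use the following variables.

| Variable | Definition |
|---|---|
| $g=(b-\bar\theta y)/\theta$ | the *buffer* above the floor |
| $a$ | the *anchor*, which is the buffer at $x=0$ |
| $q=(p-\bar\theta)/\theta$ | the marginal price $p$, rescaled so that the peg is $1$ and the floor is $0$ |

The nontrivial states are those with $0\le g\le1-x$. Write $G(x;a)$ for the buffer left after redeeming $x$ from anchor $a$, so that $q=-\partial_xG$. Write $z_+=\max(z,0)$.

**Discrete decay.** For small $a$, the simplified design of [5] is $G=(a-x)_+$. It lands at $x=a$, where the price jumps.

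**Linear decay.** For small $a$, the main design of [5] is
$$G(x;a)=\frac{(2a-x)_+^2}{4a}.\tag{1}$$
It lands at $x=2a$. At a fixed $x>0$, the price satisfies $q\sim\sqrt{2g/x}$ as $g\to0$.

**Smoothstep decay.** The obvious smoothing uses the polynomial ramp whose derivative is proportional to $t^k(1-t)^k$, shifted according to the anchor. This gives $C^k$ prices, but Section 5.3 shows that its payouts cannot be computed by square roots when $k\ge1$.

**Fixed breakpoints.** Pro rata redemption, $G=a(1-x)$, is smooth and needs no square roots. Linear interpolation between finitely many fixed spline curves needs none either. In these designs $x_U$, $x_L$ and $\ell$ take only finitely many values. A lower bound therefore needs some assumption that the curve adapts to the reserve.

## 3 Desiderata and Cost Model

A *design* is a continuous function $G:[0,1]^2\to[0,\infty)$ with the following properties.

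- **(D1)** $G(0;a)=a$ and $G(1;a)=0$.
- **(D2)** $G(\cdot\,;a)$ is convex, with slopes in $[-1,0]$.
- **(D3)** If $a<a'$, then $G(x;a)<G(x;a')$ unless both are zero.

Nonnegativity is the reserve ratio floor. By (D2), prices lie in $[\bar\theta,1]$ and do not rise during a run. By (D3) and continuity, each state with $0<g\le1-x$ has exactly one anchor. Both designs of [5] have these properties; for the main design, (D3) follows from Theorem 1 there.

Redeeming from level $x$ to level $x'\ge x$ leaves the buffer $F(x,g,x')=G(x';a)$, where $a$ is the anchor of $(x,g)$. We set $F(x,0,x')=0$. The payout is $\bar\theta(x'-x)+\theta(g-F)$, and it is path independent by construction.

The price $q(x,g)$ is minus the right derivative of the curve through $(x,g)$. Convexity gives $q\ge g/(1-x)$, so the price is at least the reserve ratio. A design is $C^k$ if every price curve $-\partial_xG(\cdot\,;a)$ is $C^k$.

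The three breakpoints are
$$x_U(a)=\max\{x:G(x;a)=a-x\},\qquad \ell(a)=\min\{x:G(x;a)=0\},$$
$$x_L(a)=\min\{x:G(\cdot\,;a)\text{ is affine on }[x,1]\}.$$
If $\ell(a)<1$, then $x_L(a)=\ell(a)$. Simple requirements make these points dynamic.

- If every positive buffer holds the peg for some positive volume, then $0<x_U(a)\le a$, so $x_U$ is dynamic.
- Before $x_L$, redeeming pays more than the backing per coin, which gives holders a reason to run. If this stretch is nonempty but shrinks to zero with the buffer, then $x_L$ is dynamic.
- Since $\ell(0)=0$ and $\ell(1)=1$, a landing point that depends continuously on the anchor is dynamic.

A *program* is a finite computation tree using real constants, the four arithmetic operations, comparisons, and square roots of nonnegative numbers. It *uses $s$ square roots* if it takes at most $s$ along every path. An *implementation* is a program that computes $F$ exactly. It may have any finite size, and it need not compute the anchor. Values that depend only on static parameters count as constants.

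## 4 Limits on Smoothness

**Theorem 1.** *Suppose a design has a dynamic landing point and an implementation with $s\ge0$ square roots.*

1. *If the design is $C^k$, then $k\le2^s-2$.*
2. *There are $x\in(0,1)$ and $c>0$ such that $q(x,g)-q(x,0)\ge c\,g^{1-2^{-s}}$ for all small $g>0$.*

All proofs are in the Appendix. The idea here is that near the floor, $q$ behaves like $g^\nu$ for a rational $\nu$ with denominator at most $2^s$. A curve can reach the floor only if $\nu<1$, so $\nu\le1-2^{-s}$. Integrating then limits how flat the landing can be.

This argument does not apply when the price leaves the peg, or settles at a reserve ratio above the floor. There we bound the *numerator* of the exponent. Path independence makes the relation between the old and new states symmetric, so its degree in the new buffer also bounds its degree in the old one.

**Theorem 2.** *Suppose a $C^k$ design has a dynamic $x_U$ or a dynamic $x_L$, and an implementation with $s$ square roots. Then $k\le2^{s+1}-1$. In particular, no $C^\infty$ design with a dynamic breakpoint has an implementation.*

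## 5 Redemption Curve Design

Throughout this section, $s\ge1$ and $m=2^s$. Both constructions round off the corner of $(a-x)_+$ in a way that square roots can undo.

### 5.1 An Optimal Design

For $w\ge0$, let $h_m(t,w)=0$ if $t\le0$, and otherwise let
$$h_m(t,w)=\frac{m\,t}{\sum_{j=0}^{m-1}(1+w/t)^j}.$$
For example, when $t>0$,
$$h_2=\frac{2t^2}{2t+w},\qquad h_4=\frac{4t^4}{(2t+w)\,(t^2+(t+w)^2)}.$$
For $t,w>0$, summing the geometric series gives $1+mw/h_m=(1+w/t)^m$. Hence
$$h_{2m}(t,w)=h_2\big(h_m(t,w),\,mw\big).\tag{2}$$
This is Heron's iteration: $h_m/m$ is its error after $s$ steps toward the root $w/2$, starting from error $t$. Each step doubles the order of vanishing at $t=0$ and can be reversed with one square root.

Define the rounded corner of width $W\ge0$ by
$$S(z,W)=h_m\Big(z+W,\ \frac{2W}{m-1}\Big).$$

**Lemma 1.** *The function $S$ is continuous, jointly convex, and nondecreasing in both arguments. Away from the origin it is $C^{m-1}$, with $S_z\le1$. It vanishes for $z\le-W$ and is strictly increasing in $z$ thereafter. Moreover $S(z,0)=z_+$, and $S_W(z,0)=0$ for $z>0$.*

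Besides the floor, the design has two static parameters. They are a peg length $\bar x_U>0$ and a width $\delta>0$, with $\ell_0:=\bar x_U+2\delta<1$. Put
$$W_0(x)=\tfrac12x,\qquad W_1(x)=\tfrac12S(x-\bar x_U-\delta,\ \delta),$$
$$a_0=0,\quad a_1=\tfrac12\ell_0,\quad a_2=\ell_0-W_1(\ell_0),\quad a_3=1-W_1(1),\quad a_4=1.$$
Define
$$G(x;a)=\begin{cases}S(a-x,\,W_0(x)),&a\in[a_0,a_1],\\ S(a-x,\,W_1(x)),&a\in[a_2,a_3],\\ 1-x,&a=a_4,\end{cases}\tag{3}$$
and interpolate linearly in $a$ on $[a_1,a_2]$ and on $[a_3,a_4]$.

**Theorem 3.** *Equation (3) defines a $C^{2^s-2}$ design that has an implementation with $s$ square roots. It has the following properties.*

1. *The landing point is continuous and nondecreasing in $a$, and hence dynamic.*
2. *Every curve with $a>0$ starts at the peg. Every curve with $a\ge a_2$ holds the peg on $[0,\bar x_U]$, and $a_2\le\bar x_U+2\delta$.*
3. *For every $x\in(0,1)$, the price $q(x,\cdot)$ is Hölder continuous with exponent $1-2^{-s}$.*
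4. *For $a>0$, the rescaled price curve has Lipschitz constant at most $\max(32/a,\,80/\delta)$, whatever the value of $s$.*

Holding the peg up to $\bar x_U$ requires $a\ge\bar x_U$ in any design, so part 2 is within $2\delta$ of the best possible. The constants in part 4 are not optimized. The order $1/a$ is unavoidable, since a curve with $a<1/2$ that starts at the peg must have Lipschitz constant at least $1/(2a)$.

For $s=1$, the first line of (3) is exactly (1). For $s=2$ and $a_2\le a<a_3$, the price is a $C^2$ sigmoid: it is flat at the peg, descends, and is then flat at the floor.

**Corollary 1.** *For each $k\ge0$, the least number of square roots in an implementation of a $C^k$ design with a dynamic landing point is $\lceil\log_2(k+2)\rceil$.*

### 5.2 Making Every Breakpoint Dynamic

A protocol may also want the length of the peg to grow continuously with the reserve. Let $\sigma(\xi)=\xi_+$ for $|\xi|\ge1$. For $|\xi|<1$, define $\sigma(\xi)\in(0,1)$ by
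$$\Big(\frac{1+\sigma}{1-\sigma}\Big)^m=1+\Big(\frac{1+\xi}{1-\xi}\Big)^m.\tag{4}$$
For $0<x<1$, put
$$G(x;a)=W(x)\,\sigma\Big(\frac{a-x}{W(x)}\Big),\qquad W(x)=\tfrac25x(1-x),\tag{5}$$
and use (D1) at the endpoints.

**Theorem 4.** *Equation (5) defines a $C^{2^s-2}$ design. For $0<a<1$, its breakpoints satisfy $0<x_U<a<x_L=\ell<1$ and are continuous and strictly increasing in $a$. The anchor can be computed with $s$ square roots, and the design has an implementation with $2s$.*

We do not claim a steepness bound independent of $s$ for this design.

### 5.3 The Cost of Splines

Design (5) uses square roots even to evaluate a curve whose anchor is known. Splines avoid this, but at a large cost in the other direction.

Say that a design has a *rational ramp* if there are an open interval $J$ of anchors on which $x_U$ is continuous and strictly monotone, a number $\eta>0$, and a rational function $R$, such that
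$$G(x;a)=R(x,a)\qquad\text{for } a\in J,\quad x_U(a)<x<x_U(a)+\eta.$$
The ramp is *sliding* if $R(x,a)=R_0(a-x)$. The linear ramp in case II l of [5] is sliding, and so is its replacement by any fixed spline.

**Theorem 5.** *Suppose a $C^k$ design with $k\ge1$ has a rational ramp. Then every program that computes the anchor from the state uses at least $(k+1)/2$ square roots. If the ramp is sliding, the same holds for every implementation. If it is a sliding smoothstep of degree $2k+1$, no implementation exists.*

The proof views the map from anchor to state as a complex dynamical system. Leaving the peg smoothly gives this map a fixed point of high multiplicity. Fatou's theorem then forces many critical values, and one square root accounts for at most two of them.

## 6 Efficient Implementation

The following algorithm implements design (3).

**Algorithm 1.** *Input:* a state $(x,g)$ and a level $x'\in[x,1]$. *Output:* $F(x,g,x')$.

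1. If $g=0$, return $0$.
2. Evaluate $c_i=G(x;a_i)$ for $i=0,\dots,4$. Find $i$ with $c_{i-1}<g\le c_i$.
3. If $i\in\{2,4\}$, set $a=a_{i-1}+(a_i-a_{i-1})(g-c_{i-1})/(c_i-c_{i-1})$.
4. Otherwise, let $W=W_0(x)$ if $i=1$ and $W=W_1(x)$ if $i=3$. Set $w=2W/(m-1)$ and $t=g$. For $j=s,\dots,1$, update
$$t\leftarrow\tfrac12\Big(t+\sqrt{t^2+2^jwt}\Big).$$
Then set $a=t+x-W$.
5. Return $G(x';a)$.

The $s$ updates in step 4 are unrolled. They reverse (2) one step at a time, because the positive solution of $h_2(t,v)=u$ is $t=(u+\sqrt{u^2+2uv})/2$. No other step uses a square root. By (2), the algorithm needs $O(s)$ arithmetic operations in all.

The bound of two square roots in [5] can also be lowered, without changing any payout.

**Proposition 1.** *For all static parameters with $\bar\theta<1$, the main design of [5] has an implementation with one square root, and none with zero.*

## 7 Concluding Remarks

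Among designs with a dynamic landing point, each further square root doubles the attainable order of contact between the reserve and its floor. It also halves the gap between the best Hölder exponent and one. The two designs of [5] are the cases $s=0$ and $s=1$ of this law. The two square roots budgeted there are enough for $C^2$ sigmoidal prices and an $O(\varepsilon^{3/4})$ response to oracle errors at each positive redemption level.

For a dynamic $x_U$, our bounds differ asymptotically by a factor of two, and we have not determined the right constant. It would also be useful to know what remains of the lower bounds when path independence is required only up to rounding.

## Appendix A: Proofs

We write $u\asymp v$ if $u/v$ lies between two positive constants.

We use standard facts about semialgebraic sets [2]. They are closed under first-order definitions, and an infinite semialgebraic subset of $\mathbb R$ contains an interval. Given finitely many semialgebraic sets and functions, there is a cylindrical cell decomposition compatible with the sets such that the functions are analytic on its open cells.

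A program computes a semialgebraic function. So if a design has an implementation, then $F$, $G$, $q$, $x_U$, $x_L$ and $\ell$ are all semialgebraic.

### A.1 Technical Lemmas

**Proof of Lemma 1.** From its definition, $h_m$ satisfies $0\le h_m\le t_+$. It is continuous, nonincreasing in $w$, and strictly increasing in $t>0$. Near a point with $t=0$ and $w>0$, it is $t_+^m$ times a positive analytic function. It is analytic where $t\ne0$. Hence it is $C^{m-1}$ away from the origin.

On $t,w\ge0$, the function $h_2$ is a square divided by a linear function, so it is convex. It is nondecreasing in $t$, so composing with $t_+$ preserves convexity. Induction using (2) shows that $h_m$ is jointly convex, and therefore so is $S$. Convexity and $0\le S\le(z+W)_+$ give $S_z\le1$.

For $t>0$ we have $h_m=t-\frac{m-1}2w+O(w^2)$. Thus $S(z,0)=z_+$, and $S_W(z,0)=0$ for $z>0$. For $z\le0$, the value $S(z,0)=0$ is minimal. In both cases, convexity in $W$ shows that $S$ is nondecreasing in $W$. ∎

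**Lemma 2.** *Let a program use $s$ square roots. Every nonempty open set of valid inputs contains a ball on which the output is analytic and lies in a field obtained from the rational functions of the inputs by at most $s$ successive quadratic extensions.*

*Proof.* Follow the program, shrinking a ball so that all intermediate values are analytic on it. A quantity that is tested, divided by, or placed under a root either vanishes identically or has a constant nonzero sign on a smaller ball. On the final ball, all inputs follow the same path. Inside the field of fractions of its analytic functions, arithmetic does not enlarge the field generated so far, and each root enlarges it by degree at most two. ∎

In the next two lemmas, the design has an implementation with $s$ square roots, and $d=2^s$.

**Lemma 3.** *Let $\Omega$ be a connected open set of states on which $q$ is analytic. There is a nonzero polynomial $Q(x,g,\omega)$ with $Q(x,g,q(x,g))=0$ on $\Omega$. It has degree at most $d$ in $\omega$, and total degree at most $2d$ in $(g,\omega)$.*

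*Proof.* Inside $\Omega$, the curves of the design solve $dg/dx=-q(x,g)$. Fix $(x_0,g_0)\in\Omega$. The flow $\Phi(x,g,x')$ of this equation is analytic on a small ball about $(x_0,g_0,x_0)$, and it equals $F$ where $x'>x$.

By Lemma 2 and the identity theorem, $P(x,g,x',\Phi)=0$ on the whole ball for some nonzero polynomial $P(x,g,x',g')$ of degree at most $d$ in $g'$. Analytic functions on a ball form an integral domain, so we may take $P$ irreducible.

Near the center, $g'=\Phi(x,g,x')$ is equivalent to $g=\Phi(x',g',x)$. So the irreducible polynomial $P(x',g',x,g)$ also vanishes on the graph of $\Phi$. By Gauss's lemma, both polynomials are minimal polynomials of $\Phi$ over $\mathbb R(x,g,x')$, and they agree up to a real factor. Hence $P$ has degree at most $d$ in $g$ as well.

Now expand in powers of $X$:
$$P(x,g,x+X,g-X\omega)=X^n\,Q(x,g,\omega)+O(X^{n+1}),\qquad Q\ne0.$$
The left side is a nonzero polynomial because the substitution is invertible for $X\neq0$. The polynomial $Q$ has the stated degrees. Substitute $\omega=(g-\Phi(x,g,x+X))/X$, divide by $X^n$, and let $X\to0$. This gives $Q(x,g,q)=0$ near $(x_0,g_0)$, and therefore on $\Omega$. ∎

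**Lemma 4.** *Let $\gamma$ be analytic and semialgebraic on an open interval $I\subset(0,1)$. Fix a sign such that, for each $x\in I$, the point $(x,\gamma(x)\pm z)$ is an interior state for small $z>0$. Let $\lambda(x,g)$ be one of $0$, $1$ and $g/(1-x)$. Then there are a nondegenerate compact interval $I'\subset I$ and $\varepsilon>0$ such that, on the band $x\in I'$, $0<z<\varepsilon$, either $q=\lambda$ throughout or*
$$|q-\lambda|\asymp z^{i/j}\qquad\text{for some integers } 0\le i\le2d,\quad 1\le j\le d.$$

*Proof.* Put $u=q-\lambda$. By cell decomposition, we may choose the band inside an open cell on which $q$ is analytic and $u$ has constant sign. Suppose $u\ne0$.

For each $x$, the change of variables $g=\gamma(x)\pm z$, $\omega=\lambda(x,g)+u$ is affine and invertible. Lemma 3 therefore gives
$$\sum_{i\le2d,\ j\le d}c_{ij}(x)\,z^iu^j=0,$$
with analytic coefficients that do not all vanish identically. Shrink $I'$ so that each coefficient is either identically zero or bounded away from zero.

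At each point of the band, the two terms of largest absolute value are comparable, with a uniform constant. For small $z$, they must involve different powers of $u$. So at each point, $K^{-1}z^\nu\le|u|\le Kz^\nu$ for a uniform $K$ and some $\nu=i/j$ with $|i|\le2d$ and $1\le j\le d$.

For small $\varepsilon$, the finitely many values of $\nu$ define disjoint, relatively closed subsets of the band. The band is connected, so one value works throughout. It is nonnegative because $u$ is bounded. ∎

### A.2 Main Results

**Proof of Theorem 1.** Put $d=2^s$. The image of $\ell$ is infinite and semialgebraic, so it contains an open interval $I\subset(0,1)$. Apply Lemma 4 with $\gamma=0$ and $\lambda=0$. Since $q\ge g/(1-x)>0$ on the band, we obtain $q\asymp g^\nu$, where $\nu\ge0$ has denominator at most $d$.

Take a curve that lands at an interior point $\ell$ of $I'$. Just before $\ell$, it satisfies $-G'\asymp G^\nu$. If $\nu\ge1$, then $\log G$ has a bounded derivative there, and $G$ cannot reach zero. Hence $\nu<1$, and so $\nu\le1-1/d$. Since $q(x,0)=0$, this proves part 2.

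Integrating gives $G^{1-\nu}\asymp\ell-x$. Along the curve, therefore,
$$q\asymp(\ell-x)^{\nu/(1-\nu)},\qquad\text{where }\frac\nu{1-\nu}\le d-1.$$
A $C^k$ function that vanishes to the right of $\ell$ is $o(|x-\ell|^k)$. So $k<d-1$, which proves part 1. ∎

**Proof of Theorem 2.** Let $\tau$ be the dynamic breakpoint. There is an open interval $J\subset(0,1)$ of anchors on which $\tau$ is analytic with nonzero derivative, and on which $G(\tau(a);a)$ is analytic and either identically zero or positive.

Suppose it is identically zero. If $\tau=x_U$, the rescaled price jumps from $1$ to $0$, contrary to continuity. If $\tau=x_L$, then $\ell=x_L$ on $J$, and Theorem 1 applies.

Otherwise, define $\gamma$ on $\tau(J)$ by $\gamma(\tau(a))=G(\tau(a);a)$. Its graph consists of interior states. Put
$$(\lambda,\pi)=(1,\ g+x)\ \text{ if }\tau=x_U,\qquad \lambda=\pi=\frac g{1-x}\ \text{ if }\tau=x_L.$$
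On one side of $\tau(a)$ the curve is straight, with $q=\lambda$ and $\pi$ constant. On the other side, convexity and the definition of $\tau$ give $q\ne\lambda$.

By (D3), the constant value of $\pi$ is strictly increasing in $a$. After shrinking $J$, the derivative of $\pi(x,\gamma(x))$ is therefore nowhere zero. This derivative is a positive multiple of $\gamma'+\lambda(x,\gamma)$. Since each curve has slope $-\lambda$ at its breakpoint, the curves cross the graph of $\gamma$ transversally, all in the same direction.

Apply Lemma 4 on the side of $\gamma$ where the curves have $q\ne\lambda$. Choose a curve with $\tau(a)$ in the interior of $I'$. On that side of its breakpoint, $z\asymp|x-\tau(a)|$, and so
$$|q-\lambda|\asymp|x-\tau(a)|^\nu\qquad\text{with }\nu\le2^{s+1}.$$
Along the curve, $q-\lambda$ is $C^k$ and vanishes on the other side. Hence $k<\nu\le2^{s+1}$. ∎

**Proof of Theorem 3.** By Lemma 1, both $W_0$ and $W_1$ are convex and $C^{m-1}$, with $W(0)=0$ and $0\le W'\le1/2$. The function $W_1$ vanishes exactly on $[0,\bar x_U]$, so $W_1<W_0$ on $(0,1]$. It follows that $0<a_1<a_2<a_3<1$ and $\bar x_U+\delta\le a_2\le\ell_0$.

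*Individual curves.* Consider $G=S(a-x,W(x))$ with $a>0$ in either of the two ranges in (3). Put $t(x)=a-x+W(x)$. This function is strictly decreasing and has a zero $\ell\in(0,1]$, at which $W(\ell)>0$. So $G$ is positive exactly on $[0,\ell)$. It is $C^{m-1}$, because the argument of $S$ avoids the origin.

The curve is convex, since $S$ is jointly convex and nondecreasing in $W$, and $W$ is convex. Lemma 1 gives $G(0)=a$ and $G'(0)=-1$. A nonnegative convex function that vanishes at $1$ is nonincreasing on $[0,1]$. This proves (D1) and (D2). For $a=0$ the curve is zero. These properties, and smoothness, pass to the interpolated curves.

*Ordering.* Within the two ranges, (D3) follows from Lemma 1. The curves for $a_1$ and $a_2$ both land at $\ell_0$. For $x<\ell_0$, their values of $t$ satisfy
$$\tfrac12(\ell_0-x)\le\ell_0-x-\big(W_1(\ell_0)-W_1(x)\big).$$
For $t>0$, the function $h_m$ is increasing in $t$ and strictly decreasing in $w$. Since $W_1<W_0$, we get $G(x;a_1)<G(x;a_2)$ for $0<x<\ell_0$. At $x=0$ this inequality is $a_1<a_2$. Finally, $G(x;a_3)\le a_3(1-x)<1-x$ for $x<1$. So (D3) holds throughout. Algorithm 1 is the required implementation.

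*Parts 1 and 2.* On the four anchor intervals in turn, $\ell$ equals $2a$, equals $\ell_0$, increases continuously from $\ell_0$ to $1$, and equals $1$. Every curve with $a>0$ has $G'(0)=-1$. For $a\ge a_2$ and $x\le\bar x_U$, we have $G=a-x$.

*Part 3.* Fix $x\in(0,1)$. The four anchor intervals cut $[0,1-x]$ into at most four nondegenerate intervals of $g$, and the formulas for $q$ agree at shared endpoints. On an interpolated interval, $q$ is affine in $g$. On an interval given by $S$ with $W(x)=0$, we have $q=1$.

On the remaining intervals, $g$ and $q$ are analytic functions of $t\ge0$. They satisfy $g\asymp t^m$, $dg/dt\asymp t^{m-1}$, $q=O(t^{m-1})$ and $dq/dt=O(t^{m-2})$. So $q$ is continuous at $g=0$, and $|dq/dg|=O(g^{-1/m})$. Integrating gives the Hölder exponent $1-1/m$.

*Part 4.* Put $n=m-1$. For $t>0$, write $S=t\,\chi(2W/t)$, where
$$\chi=\frac1P,\qquad P(\zeta)=\frac1m\sum_{j=0}^n(1+\zeta/n)^j.$$
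We claim that $(1+\zeta/2)^3\chi''(\zeta)\le8$ for $\zeta\ge0$. For $n=1$, the left side is $1/2$.

For $n\ge3$, we have $P''\ge0$ and $P'/P\le(1+\zeta/n)^{-1}$. The AM–GM inequality gives $P\ge(1+\zeta/n)^{n/2}$. Hence
$$(1+\zeta/2)^3\chi''\le2(1+\zeta/2)^3(1+\zeta/n)^{-(n+4)/2}.$$
The logarithmic derivative of the right side has the sign of $4-\zeta$. Its maximum is therefore $54(1+4/n)^{-(n+4)/2}\le54/e^2<8$, which proves the claim.

Along a curve, before it lands, we have $0\le2W't-2Wt'\le2(t+W)$. Also $S_W\le S_z\le1$, because $h_m$ is nonincreasing in $w$. Thus, except at finitely many points,
$$G''=\chi''\,\frac{(2W't-2Wt')^2}{t^3}+S_WW''\le\frac{32}{t+W}+W''.$$
The function $t+W=a-x+2W$ is nonincreasing, so it is at least $W(\ell)$. For $W_0$ this equals $a$. For $W_1$ it is at least $W_1(\ell_0)\ge\delta/2$. The claim also gives $W_1''\le\frac12\cdot8\,(2\delta)^2/\delta^3=16/\delta$.

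So $G''\le32/a$ in the first range and $G''\le80/\delta$ in the second. Since $a_1\ge\delta$, the interpolated curves obey the bound $80/\delta$ as well. ∎

**Proof of Theorem 4.** For $|\xi|<1$, put
$$A=\frac{1+\xi}{1-\xi},\qquad B=(1+A^m)^{1/m},\qquad\text{so that }\sigma=\frac{B-1}{B+1}.$$
At $\xi=-1$, this formula is analytic and has a zero of order $m$. At $\xi=1$, we have $B^{-1}=A^{-1}(1+A^{-m})^{-1/m}$, so $\sigma-\xi$ extends analytically with a zero of order $m+1$. Hence $\sigma$ is $C^{m-1}$ on $\mathbb R$.

Differentiating gives
$$\sigma'=\Big(\frac{1+A}{1+B}\Big)^2\Big(\frac AB\Big)^{m-1}>0.$$
The first factor increases with $A$, since $B>A$ and $dB/dA<1$. Also $\frac{d}{dA}\log(A/B)=1/(AB^m)$, and $dA/d\xi=(1+A)^2/2\ge2A$. Therefore
$$\sigma''\ge2B^{-m}\sigma'.\tag{6}$$

Let $E=\sigma-\xi\sigma'$, so that $E'=-\xi\sigma''$ and $E(\pm1)=0$. We show that $E\le3\sigma''$ on $(-1,1)$.

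- For $\xi\le0$, integrating from $-1$ gives $E\le\sigma'$. Here $B^m\le2$, so $\sigma'\le\sigma''$ by (6).
- For $\xi\ge0$, integrating from $1$ gives $E\le1-\sigma'$. Here $B^m\ge2$, and Bernoulli's inequality gives
$$\sigma'\ge(A/B)^{m+1}=(1-B^{-m})^{(m+1)/m}\ge1-\tfrac32B^{-m}\ge\tfrac14.$$
So $E\le\frac32B^{-m}$, while (6) gives $\sigma''\ge\frac12B^{-m}$.

The maps $x\mapsto x\pm W(x)$ are increasing bijections of $[0,1]$. We have $G=a-x$ where $x+W\le a$, and $G=0$ where $x-W\ge a$. In between, $\xi=(a-x)/W$ lies in $(-1,1)$. Using $W\le\frac1{10}$, $|W'|\le\frac25$ and $W''=-\frac45$, we get
$$G''=\frac{(1+\xi W')^2}{W}\,\sigma''+W''E\ \ge\ \tfrac{18}5\sigma''-\tfrac45E\ >\ 0.$$
So each curve is $C^{m-1}$ and satisfies (D2). For $0<a<1$, the breakpoints are given by $x_U+W(x_U)=a$ and $x_L-W(x_L)=a$, and they have the stated properties.

Continuity at $x=0$ and $x=1$ follows from $|G-(a-x)_+|\le W$. Property (D3) holds because $\sigma$ is strictly increasing wherever it is positive. Finally, solving (4) for either variable takes one $m$th root, that is, $s$ square roots. We solve it once to find the anchor and once to evaluate $G(x';a)$. ∎

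**Proof of Theorem 5.** We use the following theorem of Leau and Fatou [7, §10]. Let $f$ be a rational map of degree at least two, with $f(a)=a+c(a-a_*)^e+\cdots$, where $c\ne0$ and $e\ge2$. Then $a_*$ has $e-1$ disjoint immediate basins of attraction. Each is mapped into itself and contains a critical point. In particular, $f$ has at least $e-1$ distinct critical values on the Riemann sphere.

*A multiple fixed point.* The rational function $N=R+x-a$ is not zero, by the definition of $x_U$. It tends to zero as $x\downarrow x_U(a)$, so its numerator vanishes on the graph of $x_U$ over $J$. Some irreducible factor $H$ of the numerator vanishes on a subarc.

Since $x_U$ is strictly monotone, $H$ involves both variables. It therefore has only finitely many zeros in common with $H_x$, with $H_a$, and with the other factors of the numerator and denominator of $N$. Choose a point $(x_*,a_*)$ on the subarc that avoids these zeros.

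Near this point, $N$ is $H^e$ times a nonvanishing analytic function. So it vanishes to the same order $e$ in each variable separately. The curve $G(\cdot\,;a_*)$ is $C^{k+1}$ and equals $a_*-x$ to the left of $x_*$. Hence $e\ge k+2\ge3$.

The rational map $f(a)=R(x_*,a)+x_*$ thus has a fixed point of multiplicity $e$. It is not a Möbius map, since a Möbius map other than the identity has only two fixed points, counted with multiplicity. So $f$ has at least $k+1$ critical values.

*Counting critical values.* Continuity of the price gives $G(x_*;a_*)>0$. On one side of $a_*$, we have $G(x_*;a)=f(a)-x_*$. A program for the anchor therefore computes a branch of $f^{-1}$ on an interval. If it uses $s$ square roots, Lemma 2 places $\mathbb C(a)$ inside a tower of at most $s$ quadratic extensions of $\mathbb C(f(a))$. So $\deg f=2^j$ with $j\le s$.

The Galois group of the normal closure of such a tower is a $2$-group. In a finite $2$-group, every proper subgroup has index two in some larger subgroup. Thus $\mathbb C(a)$ is itself reached from $\mathbb C(f(a))$ by $j$ quadratic extensions.

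By Lüroth's theorem, $f$ is a composition of $j$ rational maps of degree two. Each has two critical values, so $f$ has at most $2j$ by the chain rule. We conclude that $k+1\le2s$.

*Sliding ramps.* Put $t=a-x_*$, so that $g=R_0(t)$. For small $X>0$, an implementation computes $F(x_*,g,x_*+X)=R_0(t-X)$ on an interval of $g$. It suffices to find such an $X$ for which $R_0(t)$ and $R_0(t-X)$ generate $\mathbb C(t)$. The tower that contains the output then contains $a$, and the preceding argument applies.

Choose a fiber $\{t_1,\dots,t_r\}\subset\mathbb C$ of $R_0$ consisting of simple points. A nonconstant rational function has no nonzero period. So for all but finitely many $X$, we have $R_0(t_i-X)\ne R_0(t_1-X)$ for every $i>1$.

By Lüroth's theorem, the field generated by the two functions is $\mathbb C(\phi(t))$ for some rational $\phi$. Both functions factor through $\phi$, so the fiber of $\phi$ through $t_1$ is a single simple point. Hence $\deg\phi=1$, as required.

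*Smoothsteps.* Here $f$ is a polynomial of degree $2k+2$, with local degree $k+2$ at the point corresponding to the end of the ramp. For a composition of quadratic maps, both numbers must be powers of two. Then $k+1$ and $k+2$ are both powers of two, which forces $k=0$. ∎

### A.3 Proofs Regarding Implementation

**Proof of Proposition 1.** Let $\bar\alpha>0$ and $\bar x_U$ be the static parameters of [5], and put $\beta=\bar\alpha/\theta$. The states with $g=0$ or $g=1-x$ are trivial.

The five cases I, II h, II l, III H and III L of [5] are intervals of anchors with constant endpoints. The curves at these endpoints are piecewise quadratic with constant coefficients. By (D3), comparing $g$ with them identifies the case without a square root.

In cases I and II, the curve is $G=a-x+\frac\beta2(x-x_U)_+^2$ up to $x_L$, and it is affine afterwards. Evaluation needs no square root once $a$, $x_U$ and $x_L$ are known. In our variables, the formulas of [5] give the following.

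- **Case I.** Here $x_U=\bar x_U$. The state has $x\ge x_L$ exactly when $g/(1-x)\ge1-\beta(x-\bar x_U)_+$, and then $F=g(1-x')/(1-x)$. Otherwise $a=g+x-\frac\beta2(x-\bar x_U)_+^2$, and one root gives $x_L=1-\sqrt{(1-\bar x_U)^2-2(1-a)/\beta}$.
- **Case II h.** Here $x_L=1$ and $1-a=\frac\beta2(1-x_U)^2$. With $y=1-x$, we have $x\le x_U$ exactly when $y-g\le\beta y^2/2$. In that event $a=g+x$, and one root gives $x_U$. Otherwise $y-g=\frac\beta2y(1+x-2x_U)$, which is linear in $x_U$.
- **Case II l.** Here $x_U=a-\frac1{2\beta}$ and $x_L=a+\frac1{2\beta}$. If $g\ge\frac1{2\beta}$, then $a=g+x$. Otherwise $x_L=x+\sqrt{2g/\beta}$.
- **Case III H.** Here $G=a-x+(1-a)x^2$, which is linear in $a$.
- **Case III L.** Here (1) holds, and $a=\frac12\big(g+x+\sqrt{g^2+2gx}\big)$.

Each case uses at most one square root. Conversely, all small anchors fall in case III L, where $\ell=2a$. The design is thus $C^0$ with a dynamic landing point, and Theorem 1 gives $s\ge1$. ∎
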